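# Whom to Keep: Randomized Shortlists and Online Team Formation with Discarding

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two online problems in which candidates arrive one at a time and may be dismissed at any moment, but never recalled. The adversary is oblivious, a bound $m$ on the number of arrivals is known, and computation is unrestricted.

In the *shortlist* problem each of $n$ skills ranks the candidates, and no candidate seen so far should beat the whole shortlist on more than an $\varepsilon$ fraction of the skills. We give a randomized algorithm that achieves this in expectation with a shortlist of expected size $(\log m)^{O(\log(1/\varepsilon)+\log\log\log m)}$. For $n\ge m$ and $2^{-\sqrt{\log m}}\le\varepsilon\le 1/2$ we prove a lower bound of $(\log m)^{\Omega(\log(1/\varepsilon))}$. In this range the exponent is tight up to a constant factor once $\varepsilon\le1/\log\log m$.

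The second problem is *team formation*, a covering integer program whose columns arrive online. Suppose that each candidate can be hired at most once and that $m=n^\gamma$ for a fixed $\gamma\ge4$. Using shortlists, we show that for large $n$ the optimal randomized competitive ratio is $n^{1-\Theta(1/\log\gamma)}$, while deterministic algorithms have ratio at least $n^{1-3/\gamma}$. These two lower bounds use very large coefficients. We also answer a question of Fraigniaud et al.: with discarding, ratio $O(\sqrt{\rho_{\max}})$ is attainable without knowing the maximum cost effectiveness $\rho_{\max}$.

**Keywords** Competitive analysis · Randomized algorithm · Covering integer programs · Team formation · Preemption · Condorcet winning sets

## 1 Introduction

This paper concerns two online problems in which the difficulty is deciding whom to keep. The first is Online Team Formation (OTF), introduced by Fraigniaud, Halldórsson, Patt-Shamir, Rawitz and Rosén [8]. There are $n$ skills. Skill $j$ has a demand $b_j$, and a penalty $p_j$ is paid for each missing unit. Candidate $i$ costs $c_i>0$ and supplies $a_{ij}\in\mathbb N$ units of skill $j$. The offline problem is

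$$
\begin{array}{lll}
\min & \sum_i c_iy_i+\sum_j p_jz_j\\
\text{s.t.} & \sum_i a_{ij}y_i+z_j\ge b_j & \forall j\\
& y_i\in\{0,1\},\ z_j\in\mathbb N & \forall i,j .
\end{array}\tag{TF}
$$

We call this the *single-copy* version. In the *multi-copy* version $y_i\in\mathbb N$. Demands and penalties are known in advance, and candidates arrive one by one. We always allow *discarding*: $y_i$ is set when $i$ arrives, and afterwards it can only be decreased. An algorithm is $\alpha$-competitive if, after every input sequence, its expected cost is at most $\alpha$ times the optimum for that sequence.

The second problem, Online Shortlist, is purely ordinal. Each skill $j$ ranks the candidates by a total order $\succeq_j$, and an arriving candidate reveals how it compares with all earlier ones. The algorithm keeps a set $S$ of candidates, and dismissals are final. The *deficiency* of $S$ is

$$\operatorname{def}(S)=\max_o\ \bigl|\{j: o\succ_j i\text{ for all }i\in S\}\bigr|,$$

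where $o$ ranges over all candidates seen so far, including the dismissed ones. For $W\ge1$, a *$(W,\varepsilon)$-shortlister* is an algorithm with $\mathbb E|S|\le W$ and $\mathbb E[\operatorname{def}(S)]\le\varepsilon n$ after every input of length at most $m$.

**Motivation.** An employer can afford to keep only a few applicants waiting, and would like never to regret a dismissal. Offline, $O(1/\varepsilon)$ applicants suffice, however many have applied [12]. Online, a dismissal is justified by the people kept at the time. They may be dismissed in their turn, and such justifications degrade when they are chained. The question is how long the chains must be.

The same question arises in team formation. A later arrival may meet every demand except for exactly what a dismissed candidate would have supplied. If copies are unlimited, two copies of a nearly sufficient hire repair the damage. When each person can be hired only once, this repair is not available.

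**Contribution and Results.** Our main result is a randomized shortlister with

$$W=(\log m)^{O(\log(1/\varepsilon)+\log\log\log m)}$$

for every $n$ and every $\varepsilon\le1/2$ (Corollary 2). In particular, a Condorcet winning set can be maintained online with high probability among $\exp((\log\log m)^{1+o(1)})$ kept candidates in expectation. We complement this with a lower bound of $(\log m)^{\Omega(\log(1/\varepsilon))}$ for $n\ge m$ and $2^{-\sqrt{\log m}}\le\varepsilon\le1/2$ (Corollary 4). For constant $\varepsilon$, a factor $\log\log\log m$ in the exponent remains open.

The algorithm rests on a square-root step. Given a fractional algorithm of size $W$, we run it on every dyadic time interval at scale $1/\sqrt W$. One such faint copy is too weak to stand in for a group of dismissed candidates. However, if the group is outranked by $\sqrt W$ other groups, then their faint copies together can stand in for it, and most groups are outranked in this way on most skills. This reduces the size to roughly $\sqrt W$, so about $\log\log m$ steps suffice.

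We then turn to single-copy OTF with at most $n^\gamma$ candidates, for fixed $\gamma\ge4$ and large $n$. The optimal randomized ratio lies between

$$n^{1-2/\log\gamma}\qquad\text{and}\qquad n^{1-1/(80\log\gamma)},$$

and every deterministic algorithm has ratio at least $n^{1-3/\gamma}$ (Corollary 6 and Theorem 7). Hence randomization gains a polynomial factor for every $\gamma\ge2^{12}$. The upper bound holds for arbitrary coefficients. The lower bounds use coefficients that are doubly exponential in $m$.

Two simpler results complete the picture. We give a deterministic $3\sqrt{\rho_{\max}}$-competitive algorithm, for both versions, that does not know $\rho_{\max}$ (Theorem 8). This settles the question left open in [8]. We also show that the multi-copy version has deterministic ratio $O(\sqrt{n\log n})$ for any number of candidates (Theorem 9). The nearly linear lower bounds are therefore caused by the limit on copies.

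**Related Work.** Fraigniaud et al. [8] gave a deterministic $O(\sqrt{\rho_{\max}})$-competitive algorithm for OTF with known $\rho_{\max}$. They proved a matching randomized lower bound that allows discarding, and their construction also gives $\Omega(\sqrt n)$. Emek and Rosén [7] obtained the tight ratio $\Theta(\sqrt n)$ for set cover with discarding. Han and Makino [11] gave an 8-competitive algorithm for a single covering constraint. Treating the constraints separately loses a factor of $n$, and we know of no earlier sublinear bound for single copies and general coefficients. Offline, limits on copies do not change the logarithmic approximability of covering programs [13].

A set of deficiency below $n/2$ is a *Condorcet winning set*, a notion due to Elkind, Lang and Saffidine [6]. The existence of such sets of constant size follows from Jiang, Munagala and Wang [12]; see also Charikar et al. [3]. Online elections have been studied with irrevocable selection [5], and with a single replaceable winner judged by distortion [9,10]. Those works pursue different objectives.

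Several of our tools have known ancestors. The dyadic bookkeeping is that of Bentley and Saxe [2], and repeated square roots recall van Emde Boas [15]. Our adversary zooms into nested gaps of an order, as in the quantile lower bound of Cormode and Veselý [4]. Passing rejected items down a chain of algorithms was used in [14]. Running geometrically spaced thresholds in parallel is standard [1,7].

**Paper Organization.** Section 2 fixes notation. Section 3 treats shortlists, Section 4 treats team formation, and Section 5 lists open questions.

## 2 Preliminaries

Logarithms are to base 2. Inputs are fixed before the algorithm's coins are tossed, and they may end at any time. Except in Sect. 4.3, the algorithm knows an upper bound $m$ on their length. We do not restrict running time, and an algorithm may remember the data of dismissed candidates.

For a team $y$, write $c(y)=\sum_ic_iy_i$ and $a_j(y)=\sum_ia_{ij}y_i$. We use the same notation for sets of candidates. We assume $n\ge2$, $b_j\ge1$ and $\sum_jp_jb_j>0$. The current optimum OPT is then positive, and it never increases. Let $G^*$ be the least power of two that is at least OPT; negative exponents are allowed. Following [8], let $\rho(i)=\sum_jp_ja_{ij}/c_i$, and let $\rho_{\max}$ be the maximum of $1$ and all $\rho(i)$ seen so far.

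We use one result from the literature. It is Theorem 1 of [12], applied with unit weights, budget $32/\eta$ and deviations to a single candidate.

**Lemma 1** ([12]) *Let $X$ be a finite nonempty set with $n$ total orders, and let $0<\eta\le1$. There is $Y\subseteq X$ with $|Y|\le32/\eta$ such that each $x\in X$ is above all of $Y$ in at most $\eta n$ of the orders.*

## 3 Online Shortlists

### 3.1 An Online Algorithm

In this subsection $m=2^\lambda$. We first solve a fractional problem and then round.

**Weights.** A weight vector $x$ assigns nonnegative weights to candidates, with total $|x|$. It *covers* candidate $o$ on skill $j$ if $\sum_{i\succeq_jo}x_i\ge1$. Let $\operatorname{top}_j(x)$ be the best candidate covered on $j$, or a bottom symbol $\bot$ if there is none. Then $x$ covers $o$ on $j$ exactly when $\operatorname{top}_j(x)\succeq_jo$. We say that $x$ *$\varepsilon$-covers* a set if it covers each member on all but at most $\varepsilon n$ skills.

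A *$(W,K,\varepsilon)$-scheme* is a deterministic online algorithm, for inputs of length at most $m$, that maintains a weight vector $x$ with three properties:

1. A weight never increases after the step in which its candidate arrives.
2. $|x|\le W$.
3. After each step there is a vector $f\le x$ with $|f|\le K$ that $\varepsilon$-covers all candidates seen so far. We call $f$ a *digest*.

**Algorithm ROOT.** Let $\mathcal A$ be a $(W,K,\varepsilon)$-scheme with $W,K\ge1$, and let $1/\eta$ be a positive integer. Put $N=\lceil\sqrt W\rceil$ and $L=N/\eta$. For each dyadic interval $I$ of $\{1,\dots,m\}$ with $|I|\ge2$, we run a fresh copy of $\mathcal A$ on the candidates that arrive during $I$. Its weight vector is denoted $x^I$.

A *record* $R$ consists of a set $X_R$ of candidates, a *faint* vector $f_R$ and a *solid* vector $g_R$, such that

- (R1) $|f_R|\le K$, and $f_R$ $\varepsilon$-covers $X_R$;
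- (R2) $|g_R|\le2K/\eta$, and $g_R$ $(\varepsilon+\eta)$-covers $X_R$.

When a dyadic interval ends, it receives a list of at most $L$ records whose sets partition it. Intervals that end together are handled shortest first. The interval $\{i\}$ receives one record, with both vectors equal to the unit vector of $i$.

For a longer interval $I$, let $\mathcal R$ be the union of the lists of its two halves. If $|\mathcal R|\le L$, then $\mathcal R$ is the list of $I$. Otherwise, the *leaders* of skill $j$ are the $N$ records of $\mathcal R$ with the best $\operatorname{top}_j(f_R)$, ties being broken arbitrarily. A record is *prominent* if it leads more than $\eta n$ skills. We keep the prominent records and replace all the others by one new record. Its set is the union of their sets, and its faint vector is the final digest of the copy run on $I$. Its solid vector is

$$g=\frac1N\sum_{R\in\mathcal R}f_R .\tag{1}$$

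In either case the copy run on $I$ is then terminated.

The *current* records are those in the lists of the maximal completed intervals. The algorithm holds the coordinatewise maximum $x$ of their solid vectors and of

$$F=\frac1N\Bigl(\sum_{I\text{ running}}x^I+\sum_{R\text{ current}}f_R\Bigr).$$

Note that (1) is built from faint vectors only. This is why the error does not grow when a candidate takes part in many merges.

**Lemma 2** *ROOT is a $(W',K',\varepsilon+2\eta)$-scheme, where $K'=64K/\eta^2$ and $W'=(\lambda+1)K'\sqrt W$.*

*Proof* We first check the lists. There are $Nn$ pairs of a skill and one of its leaders, so fewer than $N/\eta=L$ records are prominent. Hence the new list has at most $L$ records. The new record satisfies (R1) because the digest $\varepsilon$-covers all of $I$. Also $|g|\le2LK/N=2K/\eta$.

Let $o\in X_R$, where $R$ is not prominent. For all but $(\varepsilon+\eta)n$ skills $j$, the vector $f_R$ covers $o$ on $j$ and $R$ does not lead $j$. For such a skill, the faint vector of each of the $N$ leaders covers $o$, and therefore so does $g$. This proves (R2).

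Next we check that weights do not increase. Consider one step, and restrict all vectors to the candidates that arrived before it. Feeding the new candidate to the copies of $\mathcal A$ does not increase $F$, and neither does creating its record. Completing an interval $I$ may delete records, and it replaces $x^I$ by a digest or by nothing. This does not increase $F$ either. A new solid vector is at most the value of $F$ just before its creation. So every vector in the maximum that defines the new $x$ is at most the old $x$.

After each step there are at most $\lambda+1$ running copies and at most $\lambda+1$ current lists. Since $\sqrt W\le N\le2\sqrt W$,

$$|x|\le(\lambda+1)\Bigl(\frac WN+L\Bigl(\frac KN+\frac{2K}\eta\Bigr)\Bigr)\le(\lambda+1)\sqrt W\Bigl(1+\frac{6K}{\eta^2}\Bigr)\le W'.$$

Finally, for each skill $j$ order the current records by $\operatorname{top}_j(g_R)$, breaking ties arbitrarily, and apply Lemma 1. Let $f$ be the coordinatewise maximum of the solid vectors of the selected records. Then $f\le x$ and $|f|\le(32/\eta)(2K/\eta)=K'$. For each current record $R$, we have $\operatorname{top}_j(f)\succeq_j\operatorname{top}_j(g_R)$ on all but $\eta n$ skills. By (R2), $f$ is a digest with error $\varepsilon+2\eta$. □

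**Theorem 1** *Let $r\ge0$ be an integer, let $0<\varepsilon\le1/2$, and put $q=\lceil(2r+2)/\varepsilon\rceil$. For $m=2^\lambda$ there is a $(W,\varepsilon)$-shortlister with*

$$W\le m^{2^{-r}}(\lambda+1)^2(8q)^{4r+5}.$$

*Proof* Let $\eta=1/q$. By Lemma 1, giving every candidate weight 1 is an $(m,(8q)^2,\eta)$-scheme. Applying Lemma 2 $i$ times yields a $(W_i,(8q)^{2i+2},(2i+1)\eta)$-scheme. Put $B=(\lambda+1)(8q)^{2r+2}$. For $i<r$ we have $W_{i+1}\le B\sqrt{W_i}$, so $W_r\le m^{2^{-r}}B^2$ by induction.

Let $x$ be the vector of the last scheme. Give each candidate an independent exponential variable $\xi_i$ of mean 1, and keep $i$ as long as $\xi_i<x_i\ln q$. Dismissals are final because weights do not increase. Also $\mathbb E|S|\le W_r\ln q\le 8qW_r$.

Say that skill $j$ *fails* if $\operatorname{top}_j(x)\ne\bot$ and $S$ contains no $i\succeq_j\operatorname{top}_j(x)$. These candidates $i$ have total weight at least 1, so $j$ fails with probability at most $e^{-\ln q}=\eta$. The deficiency is at most $(2r+1)\eta n$ plus the number of failing skills. Its expectation is therefore at most $(2r+2)\eta n\le\varepsilon n$. □

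Rounding $m$ up to a power of two and taking $r=\lceil\log\lambda\rceil$ gives the following.

**Corollary 2** *For all $n$ and $0<\varepsilon\le1/2$, there is a $(W,\varepsilon)$-shortlister with $W=(\log m)^{O(\log(1/\varepsilon)+\log\log\log m)}$.*

**Remark.** Replace $\ln q$ by $\ln(qm/\delta)$ in the rounding. By Markov's inequality and a union bound, with probability at least $1-\delta$ the deficiency is at most $\varepsilon n$ at all times. With $\varepsilon=1/3$, the shortlist is then always a Condorcet winning set.

### 3.2 A Lower Bound

Fix an integer $r\ge1$ and $0<p<1$ with $pn\ge128\ln(4m)$, and put

$$s=6p^{r+1}n+(r+1)\log m+1 .$$

**Lemma 3** *There are sets of skills $D_1,\dots,D_m$, each of size at least $\frac78pn$, such that any $r+1$ of them with distinct indices have at most $s$ skills in common.*

*Proof* Put each skill in each set independently with probability $p$. By the Chernoff bound, a given set is too small with probability at most $e^{-pn/128}\le1/(4m)$. The size of a given intersection is binomial with mean at most $s/6$, so it exceeds $s$ with probability at most $2^{-s}\le m^{-(r+1)}/2$. A union bound completes the proof. □

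The next lemma is also used for team formation.

**Lemma 4** *Let ALG keep a set $S$ of candidates, with final dismissals, so that $\mathbb E|S|\le W$ after every input of length at most $m$. Suppose that either*

*(a) $m\ge\lceil8rW\rceil^{2^r-1}$, or*

*(b) ALG is deterministic, $W$ is an integer, and $m\ge(W+1)^r$.*

*Then there is a random input of length at most $m$, independent of the coins of ALG, with a distinguished candidate $o$ and a set $D$ of at least $\frac78pn$ skills, for which the following holds with probability at least $7/8$: every candidate $i$ kept at the end satisfies $i\succeq_jo$ for at most $s$ skills $j\in D$.*

*Proof* The candidates are the leaves of an ordered tree of height $r$, and they arrive from left to right. In case (a), let $Q=\lceil8rW\rceil$, and give each node of height $h\ge1$ exactly $Q^{2^{r-h}}$ children. There are then $Q^{2^{r-h}-1}$ nodes of height $h$, for $0\le h\le r$. In case (b), each internal node has $W+1$ children.

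Every node $v$ has a *champion* leaf $o(v)$ and a set of skills $D(v)$. A leaf is its own champion, and different leaves receive different indices in Lemma 3. An internal node chooses a child after its last leaf has been processed, and inherits that child's champion and set. In case (a) the choices are uniform and independent. In case (b) we choose a child that has no kept leaf.

The order of skill $j$ on the leaves of a node is defined recursively. For each child $u$, the leaves of all later children form one ordered block. This block is inserted into the order of $u$ immediately below $o(u)$ if $j\in D(u)$, and above all leaves of $u$ otherwise. Thus, for a leaf $i$ of $u$ and a leaf $i'$ of a later sibling of $u$,

$$i\succ_ji'\iff j\in D(u)\text{ and }i\succeq_jo(u).\tag{2}$$

By (2), the comparisons revealed by a leaf depend only on choices made before it arrives.

Call the run *clean* if, whenever a node chooses a child, ALG holds no leaf of that child. In case (b) the run is always clean. In case (a), the choice at a node is independent of the input so far and of the coins of ALG. So a node of height $h$ spoils the run with probability at most $W/Q^{2^{r-h}}$. Summing over all internal nodes gives at most $rW/Q\le1/8$.

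Let $o$ and $D$ be the champion and the set of the root. Consider a clean run and a leaf $i$ that is kept at the end. Let $i=v_0,v_1,\dots,v_r$ be its path to the root, and put

$$A_h=\{j\in D(v_h): i\succeq_jo(v_h)\}.$$

Since dismissals are final, $v_{h-1}$ is not the child $w$ chosen by $v_h$. If $v_{h-1}$ precedes $w$, then (2) gives $A_h=A_{h-1}\cap D(v_h)$. If it follows $w$, then (2) shows that $o(w)\succ_ji$ for all $j\in D(w)$, and so $A_h=\emptyset$. Hence $A_r\subseteq\bigcap_{h=0}^rD(v_h)$. The $r+1$ champions $o(v_h)$ are distinct, because $o(v_h)$ is not a leaf of $v_{h-1}$. Lemma 3 gives $|A_r|\le s$. □

**Theorem 3** *Let $r\ge1$, $0<\varepsilon\le1/2$ and $n\ge128(r+1)\varepsilon^{-(r+1)/4}\log(4m)$. Every $(W,\varepsilon)$-shortlister has*

$$W\ge\min\Bigl\{\frac{m^{2^{-r}}}{9r},\ \frac{\varepsilon^{-r/4}}{56}\Bigr\}.$$

*Proof* Suppose not, and let $p=\varepsilon^{1/4}$. The assumption on $n$ gives $pn\ge128\ln(4m)$ and $s\le7p^{r+1}n$. Case (a) of Lemma 4 applies because $\lceil 8rW\rceil\le9rW$. When the event in that lemma occurs, the deficiency is at least $|D|-s|S|$. Hence

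$$\mathbb E[\operatorname{def}(S)]\ge\tfrac{49}{64}pn-sW\ge\tfrac{41}{64}pn>\varepsilon n,$$

where the last step uses $p/\varepsilon\ge2^{3/4}>64/41$. Some fixed input therefore violates the guarantee. □

Take $r=\lfloor\frac14\log\log m\rfloor$. For $\varepsilon\ge2^{-\sqrt{\log m}}$ and large $m$, the second term of the minimum is the smaller one, and $n\ge m$ meets the assumption on $n$.

**Corollary 4** *Let $m$ be sufficiently large, $n\ge m$ and $2^{-\sqrt{\log m}}\le\varepsilon\le1/2$. Every $(W,\varepsilon)$-shortlister has $W\ge(\log m)^{\Omega(\log(1/\varepsilon))}$. If also $\varepsilon\le1/\log\log m$, then the optimal size is $(\log m)^{\Theta(\log(1/\varepsilon))}$.*

## 4 Competitive Team Formation

Sections 4.1 and 4.2 concern the single-copy version. Section 4.3 contains the two threshold algorithms.

### 4.1 An Online Algorithm

A shortlist stands in for one dismissed candidate. We first extend this to whole teams, whose contributions add up. Assume that we have a $(W,\varepsilon)$-shortlister for $m=2^\lambda\ge2$, with $W\le n$ and $1/n\le\varepsilon\le1$. Put

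$$\theta=\varepsilon^{2/3},\qquad\kappa=1+2\lambda(\theta n+W),\qquad d=2\lambda\varepsilon^{1/3}n .$$

**Lemma 5** *For every $H>0$ there is an online procedure that keeps a set $C$, with final dismissals, such that the following hold at all times. First, $\mathbb E[c(C)]\le\kappa H$. Second, for each fixed set $O$ of arrived candidates with $c(O)\le H$, the expected number of skills with $a_j(C)<a_j(O)$ is at most $d$.*

*Proof* Let $\succeq_j$ order the candidates by $a_{ij}$, with ties broken by arrival time. Keep every candidate of cost at most $H/m$, and dismiss every candidate of cost above $H$. Split the others into $\lambda$ classes. For $M=2,4,\dots,m$, class $M$ contains the costs in $(H/M,2H/M]$.

Candidates of class $M$ pass through a chain of $n$ *shelves*, followed by $M$ independent shortlisters. Shelf $j$ keeps the best $T=\lfloor\theta M\rfloor$ candidates that it has received, according to $\succeq_j$. Each station passes whomever it dismisses to the next one. A candidate leaves $C$ when the last station dismisses it.

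The input of a shortlister is independent of its own coins, so its guarantees apply. The expected cost of the class is at most $(nT+MW)\cdot2H/M\le2(\theta n+W)H$. This proves the first claim.

Let $O_M$ be the members of $O$ in class $M$, so $|O_M|<M$. The stations hold disjoint sets. Hence we can assign to each member of $O_M\setminus C$ its own shortlister, which holds no member of $O$. That member has passed through every station. Let $u_j$ count the members of $O_M\setminus C$ that beat the whole of their assigned shortlist on skill $j$. Let $v_j$ count the members of $O$ on shelf $j$.

Suppose that $u_j+v_j\le T$. We map $O_M$ injectively into the kept candidates of class $M$ without decreasing the supply of skill $j$:

- A kept member is mapped to itself.
- A dismissed member not counted by $u_j$ is mapped to a better candidate in its assigned shortlist.
- The remaining $u_j$ members are mapped to candidates on shelf $j$ outside $O$. If $u_j>0$, the shelf is full, and it holds $T-v_j\ge u_j$ such candidates. Each of them is better on $j$ than every dismissed member.

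Now $\sum_ju_j$ is at most the sum of the $M$ deficiencies, and $\sum_jv_j\le M$. So $\mathbb E\sum_j(u_j+v_j)\le M(\varepsilon n+1)\le2M\varepsilon n$. A skill with $u_j+v_j>T$ contributes more than $\theta M$ to this sum. The expected number of such skills is therefore at most $2\varepsilon n/\theta=2\varepsilon^{1/3}n$. Summing over the classes proves the second claim. □

The skills missed by $C$ are handled one at a time, with a density rule like that of [11]. For a budget $G$ and a skill $j$, sort the arrived candidates of cost at most $G$ by decreasing $a_{ij}/c_i$, with ties broken by arrival time. The *reserve* $B_j(G)$ is the shortest prefix of cost at least $G$, or the whole list if there is no such prefix. A candidate outside the reserve never enters it later. The usual exchange argument for fractional knapsack gives

$$c(B_j(G))<2G,\qquad a_j(B_j(G))\ge a_j(O)\ \text{ whenever }c(O)\le G.\tag{3}$$

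**Algorithm KEEP.** Let $\Gamma=\max\{1,\sqrt{n/\kappa}\}$. There is one module for each power of two $G$. It runs the procedure of Lemma 5 with $H=\Gamma G$, and it holds $C$ and all $n$ reserves $B_j(G)$.

At the first time that $\mathrm{OPT}\le H$, possibly before any arrival, the module *freezes*. It picks an optimal team $O_G$ by a fixed rule and stops changing $C$. It calls skill $j$ *settled* if $a_j(C)\ge a_j(O_G)$. From then on it maintains the reserves of the unsettled skills only.

The team of KEEP is the union of the sets held by the modules with $G\le G^*$. Since $G^*$ never increases, modules are only switched off, and no dismissed candidate is needed again. A module whose $H$ is below every cost seen so far holds nothing, so only finitely many modules matter.

**Theorem 5** *KEEP is $O\bigl((\varepsilon^{1/3}n+\sqrt{nW})\log m\bigr)$-competitive for single-copy OTF.*

*Proof* The budgets of the active modules sum to $2G^*<4\,\mathrm{OPT}$. The freezing times and the teams $O_G$ depend only on the input, so Lemma 5 applies to them. There are three contributions to the hiring cost:

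- The sets $C$ cost at most $4\kappa\Gamma\,\mathrm{OPT}$ in expectation.
- An unfrozen module has $G<\mathrm{OPT}/\Gamma$. By (3), the reserves of all such modules cost at most $4n\,\mathrm{OPT}/\Gamma$.
- A frozen module has at most $d$ unsettled skills in expectation. The reserves of all such modules have expected cost at most $8d\,\mathrm{OPT}$.

To bound the penalties, consider module $G^*$, which is frozen. On its settled skills we pay no more than $O_{G^*}$ does, which is at most $\Gamma G^*<2\Gamma\,\mathrm{OPT}$. On the other skills, (3) shows that we pay no more than a currently optimal team.

The ratio is thus $O(\kappa\Gamma+n/\Gamma+d)=O(\kappa+\sqrt{\kappa n}+d)$. Substituting $\kappa$ and $d$, and using $W\le\sqrt{nW}$ and $\theta\le\varepsilon^{1/3}$, gives the claim. □

**Corollary 6** *Fix $\gamma\ge4$. For all sufficiently large $n$, single-copy OTF with at most $n^\gamma$ candidates has a randomized algorithm with ratio at most $n^{1-1/(80\log\gamma)}$.*

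*Proof* Let $m\le2n^\gamma$ be a power of two that bounds the number of candidates. Take $r=\lceil\log\gamma\rceil+2$ and $\varepsilon=n^{-1/(8r+10)}$. Then $m^{2^{-r}}\le2n^{1/4}$, and Theorem 1 gives $W=O_\gamma(n^{3/4}\log^2n)$. By Theorem 5 the ratio is $O_\gamma(n^{1-1/(24r+30)}\log n+n^{7/8}\log^2n)$. Finally, $24r+30\le24\log\gamma+102\le75\log\gamma$. □

### 4.2 A Lower Bound

**Theorem 7** *Fix $\gamma\ge4$ and let $n$ be sufficiently large. For single-copy OTF with at most $n^\gamma$ candidates and unrestricted coefficients, every randomized algorithm has ratio at least $n^{1-2/\log\gamma}$. Every deterministic algorithm has ratio at least $n^{1-3/\gamma}$.*

*Proof* Let ALG be $\alpha$-competitive. We may assume that $\alpha\le n$. Put $m=\lfloor n^\gamma\rfloor-2$, and let every skill have demand $b_j=2^{2^m}$ and penalty $p_j=n$. The first candidate costs $n$ and meets all demands.

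Next we translate an arbitrary shortlist input of length at most $m$ into candidates of cost 1. For each skill $j$, start with sentinel labels $0$ and $2^m$. Give an arriving candidate $i$ the label $e_j(i)$ midway between those of its two neighbors in $\succeq_j$. After $t$ arrivals all labels are multiples of $2^{m-t}$, so they are distinct integers. Set $a_{ij}=2^{e_j(i)}$. Then, for every translated candidate $o$,

$$\sum_{i\prec_jo}a_{ij}<a_{oj}<b_j.\tag{4}$$

Throughout this phase $\mathrm{OPT}\le n$. Hence ALG keeps at most $W=n^2$ translated candidates in expectation, after every such input.

In the randomized case take $r=\lfloor\log\gamma\rfloor-1$. Then $2(2^r-1)\le\gamma-2$, so case (a) of Lemma 4 applies for large $n$. In the deterministic case take $r=\lceil\gamma/2\rceil-1$. Then $2r<\gamma$, so case (b) applies. In both cases $r\ge1$. Let $p=n^{-1/(r+1)}$, so that $pn\ge\sqrt n$ and $s=O_\gamma(\log n)$. Present the input of Lemma 4, and let $o$ and $D$ be as given there.

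One last candidate of cost 1 now arrives. It supplies $b_j-a_{oj}$ units of each skill in $D$, and $b_j$ units of every other skill. Together with $o$ it meets all demands, so $\mathrm{OPT}\le2$.

If ALG keeps the first candidate or pays any penalty, its cost is at least $n$. Otherwise, by (4), for each $j\in D$ it keeps a translated candidate $i\succeq_jo$. With probability at least $7/8$, this requires at least $|D|/s$ candidates. Since $|D|/s\le n$, we obtain

$$2\alpha\ge\frac{49}{64}\cdot\frac{pn}s=\Omega_\gamma\Bigl(\frac{n^{1-1/(r+1)}}{\log n}\Bigr).$$

It remains to note that $1/(r+1)<2/\log\gamma$ in the randomized case, and that $1/(r+1)\le2/\gamma$ in the deterministic case. □

### 4.3 Unknown Cost Effectiveness and Multiple Copies

Both algorithms here are deterministic and need no bound on $m$. They use the threshold rule of [8], applied copy by copy and with an arbitrary threshold.

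Given weights $w_j\ge0$ and a set $J$ of skills, let

$$\pi_J(y)=\sum_{j\in J}w_j\max\{b_j-a_j(y),0\}.$$

We write $\pi$ when $J$ contains all skills. When candidate $i$ arrives, the rule $\mathrm{THR}(\tau)$ adds copies of $i$ as long as a further copy is allowed and lowers $\pi$ by more than $\tau c_i$. It never discards.

**Lemma 6** *The team $y$ of $\mathrm{THR}(\tau)$ satisfies $c(y)\le\pi(0)/\tau$. Moreover, $\pi_J(y)\le\pi_J(y')+\tau c(y')$ for every $J$ and every allowed team $y'$ of arrived candidates.*

*Proof* The first claim follows by summing the savings of the copies taken. If $y'_i>y_i$, then a further copy of $i$ was allowed, and it would have saved at most $\tau c_i$. The saving from a copy on each skill is nonnegative and only shrinks as the team grows. So raising $y$ to $\max\{y,y'\}$ lowers $\pi_J$ by at most $\tau c(y')$. □

**Theorem 8** *Both versions of OTF have a deterministic $3\sqrt{\rho_{\max}}$-competitive algorithm that discards candidates and has no prior knowledge of $\rho_{\max}$.*

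*Proof* Let $w_j=p_j$, and write $\rho$ for the current value of $\rho_{\max}$. Hold the coordinatewise maximum of the teams of $\mathrm{THR}(\tau)$ over all powers of two $\tau\ge\sqrt\rho$. Runs with $\tau\ge\rho$ have taken nothing so far, so they can be started when needed. As $\rho$ grows, runs are only dropped. Hence the algorithm never recalls a candidate.

For an optimal team $y^*$ we have $\pi(0)\le\pi(y^*)+\rho\,c(y^*)\le\rho\,\mathrm{OPT}$. Let $\tau_0\in[\sqrt\rho,2\sqrt\rho)$ be the smallest threshold in use. By Lemma 6, the hiring cost is at most $2\rho\,\mathrm{OPT}/\tau_0$, and the penalties are at most $\tau_0\,\mathrm{OPT}$. The sum is at most $3\sqrt\rho\,\mathrm{OPT}$. □

The last algorithm adds a cheapest backup for each poorly covered skill, as in [7].

**Theorem 9** *Multi-copy OTF has a deterministic $O(\sqrt{n\log n})$-competitive algorithm.*

*Proof* Let $w_j=1/b_j$ and $q=\sqrt{n/\log n}$. For each power of two $G$, let $y^G$ be the team of $\mathrm{THR}(q/G)$. Call skill $j$ *open* for $G$ if $a_j(y^G)<b_j/2$. Let $\beta_j$ be the minimum of $\lceil b_j/a_{ij}\rceil c_i$ over the arrived candidates with $a_{ij}>0$, or $\infty$ if there are none. The *backup* of $j$ consists of $\lceil b_j/a_{ij}\rceil$ copies of the earliest minimizer $i$.

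Module $G$ holds $2y^G$, and also the backup of every open skill with $\beta_j\le\min\{3G,p_jb_j\}$. The algorithm holds the coordinatewise maximum of everything held by the modules with $G\le G^*$. Skills never reopen, and a backup changes only to the arriving candidate. So no candidate is recalled.

By Lemma 6, the teams $2y^G$ cost $O(n/q)\,\mathrm{OPT}$ in total. Let $y^*$ be optimal, and put $J=\{j:a_j(y^*)\ge b_j/2\}$. The skills outside $J$ satisfy $\sum_jp_jb_j\le2\,\mathrm{OPT}$, and this bounds their backups and penalties together.

For $j\in J$, the member $i$ of $y^*$ with the best ratio $a_{ij}/c_i$ shows that $\beta_j\le2c(y^*)+c_i\le3\,\mathrm{OPT}$. Lemma 6 with $y'=2y^*$ shows that at most $4q\,\mathrm{OPT}/G$ skills of $J$ are open for $G$. Their backups in module $G$ cost at most $\min\{3nG,12q\,\mathrm{OPT}\}$. Summed over $G\le G^*$, this is $O(q\log n)\,\mathrm{OPT}$.

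Finally, an unsatisfied skill of $J$ is open for $G^*$ and has $p_jb_j<\beta_j\le3\,\mathrm{OPT}$. There are at most $4q$ such skills. The ratio is therefore $O(n/q+q\log n)$. □

## 5 Conclusion

A randomized algorithm can maintain a shortlist whose size is nearly polylogarithmic in the number of candidates, and polylogarithmic size is necessary when there are many skills. For single-copy team formation with $n^\gamma$ candidates, this determines the randomized ratio as $n^{1-\Theta(1/\log\gamma)}$ and separates it from the deterministic one.

Three questions remain. The first is whether $(\log m)^{O(1)}$ candidates suffice for constant $\varepsilon$. Our extra factor in the exponent comes from dividing the error evenly among $\log\log m$ applications of Lemma 2. The second is the constant hidden in $\Theta(1/\log\gamma)$. The third concerns the coefficients in Theorem 7, which have exponentially many bits. We do not know the optimal single-copy ratio for coefficients of polynomial length.
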